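# ERROR ESTIMATES AT EVERY LEVEL OF LASSERRE'S HIERARCHY FOR DEGREE TWO POLYNOMIALS ON A DISCRETE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a non-diagonal real quadratic form in $n$ variables. The $r$-th term of Lasserre's hierarchy is an upper bound for the maximum of $Q$ on $\{-1,1\}^n$. We measure both the bound and the maximum from the mean value of $Q$, and prove that their worst-case ratio is $\ln(n/r)+O(\ln\ln(n/r))$ as $n/r\to\infty$, uniformly in $r\ge1$. For forms whose semidefinite skewness is at most $\kappa$, the same holds with $\min\{\ln(n/r),2\ln\kappa\}$ in place of $\ln(n/r)$, as this minimum tends to infinity. The examples showing sharpness are weighted MAX-CUT instances. As a consequence we determine, up to a factor polynomial in $\lambda\ge2$, the worst-case degree of a sum of squares representation of $f+\lambda$, where $f$ has degree two, is non-negative on the hypercube and has mean $1$.

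## 1. Introduction

Lasserre's hierarchy [12] attaches to a polynomial optimization problem a sequence of bounds, each the value of a semidefinite program. In [15] Marshall points to the lack of a theory saying how close the early terms come to the optimum. He examines the first term for a degree two polynomial on $\{-1,1\}^n$. The present paper treats the whole sequence for that problem.

After homogenizing with one extra variable, the polynomial becomes a quadratic form $Q(x)=x^tQx$ with $Q$ symmetric. We consider only its maximum $Q^*$ on $\{-1,1\}^n$; for the minimum, replace $Q$ by $-Q$. As in [15], $Q^+$ and $Q_+$ denote the maximum and minimum of $\langle Q,X\rangle=\sum Q_{ij}X_{ij}$ over positive semidefinite (PSD) matrices $X$ with unit diagonal.

The *degree* of a function on $\{-1,1\}^n$ is the degree of the multilinear polynomial representing it. Let $\mathcal L_r$ be the set of linear functionals $L$ on the functions of degree $\le 2r$ such that $L(1)=1$ and $L(p^2)\ge0$ whenever $\deg p\le r$. The $r$-th term, or *level*, of the hierarchy is
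$$Q^{(r)}:=\max\{L(Q)\mid L\in\mathcal L_r\}.$$
Thus $Q^+=Q^{(1)}\ge Q^{(2)}\ge\dots\ge Q^*$. By semidefinite duality, $Q^{(r)}$ is the least $\lambda$ such that $\lambda-Q$ is a sum of squares of functions of degree $\le r$.

The mean value of $Q$ is $\operatorname{tr}(Q)$, and $Q^*>\operatorname{tr}(Q)$ unless $Q$ is diagonal [15, Lemmas 2.1 and 2.5]. For non-diagonal $Q$ define the *error factor* and the *skewness* by
$$K_r(Q):=\frac{Q^{(r)}-\operatorname{tr}(Q)}{Q^*-\operatorname{tr}(Q)},\qquad \kappa(Q):=\frac{\operatorname{tr}(Q)-Q_+}{Q^+-\operatorname{tr}(Q)}.$$
One always has $\kappa(Q)\le n-1$ [15, Theorem 2.6]. Our main result is the following.

**1.1 Theorem.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $1\le r\le n$, $\kappa\ge1$, and put*
$$\ell:=\min\{\ln(n/r),\,2\ln\kappa\}.$$

(1) *Every non-diagonal symmetric $n\times n$ matrix $Q$ with $\kappa(Q)\le\kappa$ satisfies $K_r(Q)\le\ell+C\ln(\ell+2)$.*

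(2) *Some non-diagonal symmetric $n\times n$ matrix $Q$ with $\kappa(Q)\le\kappa$, all of whose entries are $\le0$, satisfies $K_r(Q)\ge\ell-C\ln(\ell+2)$.*

Taking $\kappa=n$ removes the restriction on skewness, and then $\ell=\ln(n/r)$. So for fixed $\epsilon\in(0,1)$ the worst error factor at level $n^\epsilon$ is $(1-\epsilon+o(1))\ln n$. It stays bounded as $n\to\infty$ if and only if $r/n$ stays bounded away from zero. For forms of skewness at most $\kappa$, with $\kappa$ large, the leading term does not improve at all until the level reaches $n/\kappa^2$.

When the entries of $Q$ are $\le0$, the number $Q^*-\operatorname{tr}(Q)$ is four times the excess of the maximum cut over half the total weight, in the graph with edge weights $|Q_{ij}|$. So all of this applies to weighted MAX-CUT as well.

In terms of sums of squares the theorem reads as follows.

**1.2 Corollary.** *For $n\ge2$ and $\lambda\ge2$, let $d(n,\lambda)$ be the least $r\ge1$ with this property: for every $f$ of degree $\le2$ which is non-negative on $\{-1,1\}^n$ and has mean $1$, the function $f+\lambda$ is a sum of squares of functions of degree $\le r$. Then, for an absolute constant $C$,*
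$$\lambda^{-C}ne^{-\lambda}\le d(n,\lambda)\le 1+\lambda^{C}ne^{-\lambda}.$$

It also gives a trade-off between running time and accuracy.

**1.3 Corollary.** *Given a rational non-diagonal $Q$ and $1\le r\le n$, one can compute $Q^*-\operatorname{tr}(Q)$ to within a factor $\ln(n/r)+O(\ln(\ln(n/r)+2))$, in time $2^r$ times a polynomial in the input length.*

Most earlier work concerns the first level. The supremum of $K_1$ is $1/\rho_n$ in the notation of [15], where it is bounded by $O(n^{1/3})$ using results of Nesterov [18]. Its true order is $\log n$. The upper bound is due to Nemirovski, Roos and Terlaky [17], Megretski [16], and Charikar and Wirth [6]. The lower bound is due to Alon, Makarychev, Makarychev and Naor [2]. The recent preprint [22] gives finer asymptotic estimates for this first-level constant, and Khot and O'Donnell [10] determine the order of the first-level error for MAX-CUT in terms of the excess. Approximating $Q^*-\operatorname{tr}(Q)$ within $(\log n)^\gamma$ is quasi-NP-hard for some $\gamma>0$ [3], and in fact for every $\gamma<1/6$ [11].

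At the other end of the sequence, $Q^{(r)}=Q^*$ for $r\ge\lceil n/2\rceil$ [7], and this level is needed in general [13]. Slot and Laurent [20] bound the error at levels proportional to $n$, relative to $\max|Q(x)|$. That quantity can exceed $Q^*-\operatorname{tr}(Q)$ by a factor of order $n$. We have not found in the literature a determination of the worst error factor, even up to a constant, for a level such as $r=\sqrt n$.

In Section 2 we reduce the problem to a semidefinite program with a spectral constraint. In Section 3 we show that a relaxation is accurate if its value survives the deletion of a few variables, and we deduce the bound involving $\kappa$. The main new step is in Section 4: at level $r$, one can delete a proportion of nearly $\sqrt{r/n}$ of the variables at little cost. This square root is the source of the leading coefficient $1$. Section 5 constructs the examples, and Section 6 proves the corollaries.

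## 2. Elementary observations

Subtracting a diagonal matrix from $Q$ shifts $Q^*$, $Q^{(r)}$, $Q^+$, $Q_+$ and $\operatorname{tr}(Q)$ by the same amount. In Sections 2–4 we therefore assume that $Q\ne0$ has zero diagonal. Then $Q$ is affine in each variable, so
$$Q(y)\le Q^*\quad\text{for all }y\in[-1,1]^n.\tag{1}$$
We write $A\preceq B$ if $B-A$ is PSD. The operator, Frobenius and trace norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

A *weight* is a vector $w\in\mathbb R^n$ with positive entries summing to $1$. Put $W=\operatorname{Diag}(w)$ and $w(S)=\sum_{i\in S}w_i$. For real $s>0$ define
$$\nu(s,w):=\max\{\langle Q,Y\rangle\mid 0\preceq Y\preceq(sW)^{-1},\ Y_{ii}\le1\text{ for all }i\},\qquad \nu(s):=\inf_w\nu(s,w).$$

**2.1 Lemma.** *We have $0<\nu(s,w)\le Q^+$, and $\nu(s,w)$ and $\nu(s)$ are non-increasing in $s$. There exist a diagonal matrix $D\succeq0$ and a matrix $P\succeq0$ such that*
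$$Q\preceq D+P,\qquad \operatorname{tr}(D)+\tfrac1s\sum_iP_{ii}/w_i=\nu(s,w).$$

*Proof.* Since $Q\ne0$ has trace zero, it has a positive eigenvalue, so $\nu(s,w)>0$. Raising the diagonal entries of a feasible $Y$ to $1$ does not change $\langle Q,Y\rangle$, so $\nu(s,w)\le Q^+$. Monotonicity is clear. The last assertion is semidefinite duality, which applies because a small multiple of $I$ is strictly feasible. $\square$

The next lemma is a form of the conditioning method of [4] and [9].

**2.2 Lemma.** $Q^{(r)}\le Q^*+\nu(r/2)$.

*Proof.* Fix a weight $w$ and $L\in\mathcal L_r$, and let $X=L(xx^t)$. If $r=1$, then
$$a^tXa\le\Big(\sum|a_i|\Big)^2\le\sum a_i^2/w_i$$
for all $a\in\mathbb R^n$. Hence $L(Q)\le\nu(1,w)\le\nu(1/2,w)$.

Suppose $r\ge2$ and put $s=r-1\ge r/2$. Draw indices $i_1,\dots,i_s$ independently with distribution $w$. For each assignment $\alpha$ of signs to the variables drawn, let $e_\alpha$ be its indicator function. Then $e_\alpha^2=e_\alpha$, $\deg e_\alpha\le s$ and $\sum_\alpha e_\alpha=1$. So $L(e_\alpha p^2)\ge0$ whenever $\deg p\le1$.

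Put $c_\alpha=L(e_\alpha)\ge0$. If $c_\alpha=0$, the PSD matrix $(L(e_\alpha x_ix_j))_{0\le i,j\le n}$, where $x_0=1$, has zero diagonal. It therefore vanishes, and we discard $\alpha$. Otherwise put
$$\mu_\alpha=L(e_\alpha x)/c_\alpha,\qquad Y_\alpha=L(e_\alpha xx^t)/c_\alpha-\mu_\alpha\mu_\alpha^t.$$
Then $\mu_\alpha\in[-1,1]^n$, and $Y_\alpha$ is PSD with diagonal entries $\le1$. Taking expectations over the indices,
$$X=\mathbb E\sum_\alpha c_\alpha\mu_\alpha\mu_\alpha^t+Y,\qquad\text{where } Y:=\mathbb E\sum_\alpha c_\alpha Y_\alpha.$$
By (1), $L(Q)\le Q^*+\langle Q,Y\rangle$. It remains to show that $Y\preceq(sW)^{-1}$.

Fix $a\in\mathbb R^n$ and let $g(x)=\frac1s\sum_{j=1}^s a_{i_j}x_{i_j}/w_{i_j}$. The number $c_\alpha a^tY_\alpha a$ is the minimum of $L(e_\alpha(a^tx-b)^2)$ over constants $b$. Since $g$ is constant on the support of $e_\alpha$, this number is at most $L(e_\alpha(a^tx-g)^2)$. For each fixed $x$, the random variable $g(x)$ is an average of $s$ independent unbiased estimates of $a^tx$. Therefore
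$$a^tYa\le L\big(\mathbb E(a^tx-g)^2\big)=\frac1s\,L\Big(\sum_i\frac{a_i^2}{w_i}-(a^tx)^2\Big)\le\frac1s\sum_i\frac{a_i^2}{w_i}.\qquad\square$$

## 3. Error bounds involving the skewness

Our rounding device is a Brownian motion whose coordinates stop when they reach the boundary of a cube. Such walks are used by Lovett and Meka [14], and for rounding semidefinite programs in [1].

For $S\subseteq\{1,\dots,n\}$, call a matrix $Y$ *admissible for $S$* if it is PSD, $Y_{ii}\le1$ for all $i$, and $Y_{ii}=0$ for $i\in S$.

**3.1 Lemma.** *Let $a\in\mathbb R$ and $b_1,\dots,b_n\ge0$. Suppose that for every $S$ there is a matrix $Y^S$, admissible for $S$, with $\langle Q,Y^S\rangle\ge a-\sum_{i\in S}b_i$. Then for every $T>0$,*
$$T^2Q^*\ge a-2e^{-T^2/2}\sum_ib_i.$$

*Proof.* Let $B(t)$ be a standard Brownian motion in $\mathbb R^n$. Define $y(t)$ by $y(0)=0$ and
$$dy=(Y^{S(t)})^{1/2}\,dB,\qquad S(t):=\{i\mid |y_i(t)|=T\}.$$
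The rows of $(Y^S)^{1/2}$ indexed by $S$ vanish, so a coordinate which reaches $\pm T$ stays there. The process thus consists of at most $n+1$ successive phases with constant coefficients. It is a continuous martingale with values in $[-T,T]^n$.

By (1) and Itô's formula,
$$T^2Q^*\ge\mathbb E\,Q(y(1))=\mathbb E\int_0^1\langle Q,Y^{S(t)}\rangle\,dt\ge a-\sum_ib_i\Pr[i\in S(1)].$$
The quadratic variation of $y_i$ on $[0,1]$ is at most $1$, so $\mathbb E\,e^{\pm Ty_i(1)}\le e^{T^2/2}$. Markov's inequality gives $\Pr[i\in S(1)]\le2e^{-T^2/2}$. $\square$

The following bound is of the kind obtained by truncating Gaussian variables in [6] and [10]. We include its short proof because we need the leading constant.

**3.2 Theorem.** *Suppose $\kappa(Q)\le\kappa$, where $\kappa\ge1$, and put $\ell_0=2\ln(6\kappa)$. Then for every $r$,*
$$K_r(Q)\le K_1(Q)\le\ell_0+1+4\ln(2\ell_0).$$

*Proof.* By duality [15, Theorem 1.1] there are diagonal matrices $D,D'$ with
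$$-D'\preceq Q\preceq D,\qquad \operatorname{tr}(D)=Q^+,\qquad \operatorname{tr}(D')=-Q_+\le\kappa Q^+.$$
Their entries are non-negative. Let $X$ attain $Q^+$ and put $M=D-Q$. Then $0\preceq M\preceq D+D'$ and $\langle M,X\rangle=0$, so $MX=0$.

Given $S$, let $E$ be the diagonal projection onto the coordinates in $S$, and put $Y^S=(I-E)X(I-E)$. Since $MX=0$,
$$\langle M,Y^S\rangle=\langle M,EXE\rangle\le\sum_{i\in S}(D_{ii}+D'_{ii}).$$
Hence $\langle Q,Y^S\rangle\ge Q^+-\sum_{i\in S}(2D_{ii}+D'_{ii})$. Lemma 3.1 gives $T^2Q^*\ge(1-6\kappa e^{-T^2/2})Q^+$. Taking $T^2=\ell_0+2\ln(2\ell_0)$, we get
$$K_1(Q)\le \frac{T^2}{1-1/(2\ell_0)}\le T^2(1+1/\ell_0),$$
and the assertion follows. $\square$

## 4. Error bounds involving the level

In the last proof we deleted variables and made no other change. We now allow a correction of small rank as well. Because $Q$ has zero diagonal, the damage done by deleting a set $S$ is controlled in trace norm by *two* factors, each of which is small with $S$.

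**4.1 Lemma.** *Let $0<s\le n$ and $0<\delta<1$. Let $w^0$ be a weight, and put*
$$\nu_0:=\nu(\delta s,w^0),\qquad\theta:=\delta^2\sqrt{s/n}.$$
*There is a weight $w$ such that, for every $S$ with $w(S)\le\theta$, some matrix $Y^S$ admissible for $S$ satisfies*
$$\langle Q,Y^S\rangle\ge\nu(s)-35\delta\nu_0.$$

*Proof.* Let $D,P$ be given by Lemma 2.1 for the pair $(\delta s,w^0)$. Then $\operatorname{tr}(D)\le\nu_0$ and $\sum P_{ii}/w_i^0\le\delta s\nu_0$. Choose a weight $w$ with
$$w_i\ge\tfrac13\max\{w_i^0,\ D_{ii}/\nu_0,\ 1/n\}\quad\text{for all }i.$$
This is possible because the right sides sum to at most $1$. We then have
$$D\preceq3\nu_0W,\qquad\sum_iP_{ii}/w_i\le3\delta s\nu_0,\qquad|S|\le3n\,w(S)\ \text{ for all }S.\tag{2}$$

Put $M=D+P-Q$. It is PSD, and $M_{ii}=D_{ii}+P_{ii}$. Let $Y$ attain $\nu(s,w)$, so that $\langle Q,Y\rangle\ge\nu(s)\ge0$. From $Y\preceq(sW)^{-1}$ and (2),
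$$\langle P,Y\rangle\le3\delta\nu_0,\qquad\langle M,Y\rangle\le\langle D+P,Y\rangle\le4\nu_0.\tag{3}$$

Fix $S$ with $w(S)\le\theta$. Let $E$ be the diagonal projection onto the coordinates in $S$, let $G=Y^{1/2}$, and put
$$Z:=M^{1/2}EG=(M^{1/2}EW^{-1/2})(W^{1/2}EG).$$
The trace norm of a product is at most the product of the Frobenius norms. By (2),
$$\|Z\|_1^2\le\Big(\sum_{i\in S}\frac{M_{ii}}{w_i}\Big)\Big(\sum_{i\in S}w_iY_{ii}\Big)\le3\nu_0(3n\theta+\delta s)\,\theta\le12\delta^3s\nu_0.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Z$ and let $h=\lfloor\delta s\rfloor$. Let $R$ be the orthogonal projection of corank $h$ which annihilates the first $h$ right singular vectors of $Z$. Then
$$\|ZR\|_F^2=\sum_{j>h}\sigma_j^2\le\sigma_{h+1}\|Z\|_1\le\frac{\|Z\|_1^2}{h+1}\le12\delta^2\nu_0.\tag{4}$$
Define
$$Y^S:=(I-E)\,GRG\,(I-E).$$
Since $0\preceq GRG\preceq Y$, this matrix is admissible for $S$. We compare it with $Y$, first against $D$ and then against $M$.

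By (2), $\|GDG\|\le3\nu_0\|W^{1/2}YW^{1/2}\|\le3\nu_0/s$. Hence
$$\langle D,Y^S\rangle\ge\langle D,Y\rangle-h\|GDG\|-\sum_{i\in S}D_{ii}\ge\langle D,Y\rangle-6\delta\nu_0.$$
By (3) and (4),
$$\langle M,Y^S\rangle=\|M^{1/2}GR-ZR\|_F^2\le\Big(\sqrt{\langle M,Y\rangle}+\delta\sqrt{12\nu_0}\Big)^2\le\langle M,Y\rangle+26\delta\nu_0.$$
Finally $Q=D-M+P$ with $P$ PSD. Using (3) once more,
$$\langle Q,Y^S\rangle\ge\langle D-M,Y^S\rangle\ge\langle D-M,Y\rangle-32\delta\nu_0\ge\langle Q,Y\rangle-35\delta\nu_0.\qquad\square$$

**4.2 Lemma.** *For $0<s\le n$ and $0<\delta<1$,*
$$\nu(s)\le\ln\Big(\frac{4n}{\delta^6s}\Big)Q^*+36\delta\,\nu(\delta s).$$

*Proof.* Fix $w^0$ and use the notation of Lemma 4.1. Put $a=\nu(s)-35\delta\nu_0$ and $T^2=\ln(4n/(\delta^6s))$, so that $2e^{-T^2/2}=\delta\theta$. We claim that $T^2Q^*\ge(1-\delta)a$.

This is trivial if $a\le0$. If $a>0$, use the matrices of Lemma 4.1 when $w(S)\le\theta$, and take $Y^S=0$ when $w(S)>\theta$. The hypothesis of Lemma 3.1 then holds with $b_i=aw_i/\theta$, and the claim follows.

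Since $a\le\nu(s)\le\nu_0$, the claim gives $T^2Q^*\ge\nu(s)-36\delta\nu_0$. Now take the infimum over $w^0$. $\square$

**4.3 Theorem.** *For $1\le r\le n$ and $\ell_0=\ln(8n/r)$,*
$$K_r(Q)\le\ell_0+2+14\ln(72\ell_0).$$

*Proof.* Put $s=r/2$ and $\delta=1/(72\ell_0)$, so that $36\delta\le1/2$. Apply Lemma 4.2 successively at $s,\delta s,\delta^2s,\dots$. After $j$ steps the remainder is at most $2^{-j}Q^+$, which tends to zero. Thus
$$\frac{\nu(r/2)}{Q^*}\le\sum_{j\ge0}(36\delta)^j\Big(\ell_0+(6+j)\ln\frac1\delta\Big)\le(1+72\delta)\ell_0+14\ln\frac1\delta.$$
The right side equals $\ell_0+1+14\ln(72\ell_0)$. Now apply Lemma 2.2. $\square$

Theorems 3.2 and 4.3 together prove Theorem 1.1 (1).

## 5. Examples showing that the bounds are best possible

We construct a subspace which appears, to a functional in $\mathcal L_r$, to contain a vector of signs. In reality, all its vectors with bounded entries have small mean square. The form will reward the component in this subspace and penalize the orthogonal component.

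Forms of this shape are used at the first level in [3], [10] and [22]. The last of these also uses the repetition of variables that we employ to make the trace small. The idea of separating coordinate vectors from spread-out vectors inside a subspace follows [5].

Throughout this section $T$ exceeds a sufficiently large absolute constant, and $k=2^a$ is the power of two with $T^{16}\le k<2T^{16}$. Let $H=((-1)^{i\cdot j})_{i,j\in\mathbb F_2^a}$ be the Hadamard matrix, and put $\hat y=Hy/k$ for $y\in\mathbb R^k$. Then $y=H\hat y$ and $\|\hat y\|_2^2=\|y\|_2^2/k$.

Let $\mathcal C\subseteq\{-1,1\}^k$ be the group consisting of the rows of $H$ and their negatives. If $y\in\mathcal C$, then $\hat y$ is a coordinate vector up to sign. Let $\mathcal C^\perp$ be the family of sets $A\subseteq\mathbb F_2^a$ such that $\prod_{j\in A}y_j=1$ for all $y\in\mathcal C$. These are the sets of even size with sum zero, so each non-empty one has at least four elements.

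**5.1 Lemma.** *There is a list $\Gamma$ of $N\le T^{51}e^{T^2/2}$ vectors in $\{-1,1\}^k$ such that:*

(1) *$\frac1N\sum_{\sigma\in\Gamma}(\sigma^tv)^2=\|v\|_2^2$ for all $v\in\mathbb R^k$;*

(2) *$\Gamma$ contains the rows of $H$;*

(3) *if $\|v\|_\infty\le T^{-2}\|v\|_2$, then $\max_{\sigma\in\Gamma}|\sigma^tv|\ge T\|v\|_2$.*

*Proof.* Fix a unit vector $v$ with $\|v\|_\infty\le T^{-2}$, so that $\sum v_j^4\le T^{-4}$. Let $\sigma$ be a uniform random sign vector and put $\xi=\sigma^tv$. Let $\beta=T+2/T$, and consider the tilted probability measure with density $e^{\beta\xi}/\prod_j\cosh(\beta v_j)$.

Under this measure the $\sigma_j$ are independent, with means $\tanh(\beta v_j)$. Since $u-u^3/3\le\tanh u\le u$ for $u\ge0$, the mean $\mu$ of $\xi$ lies in $[T+1/T,\beta]$, and its variance lies in $[1/2,1]$. Each centred summand of $\xi$ is at most $2T^{-2}$ in absolute value. By the Berry–Esseen theorem, the event $\mu\le\xi\le\mu+1/T$ has tilted probability at least $1/(4T)$.

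Returning to the uniform measure and using $\ln\cosh u\ge u^2/2-u^4/12$, we obtain
$$\Pr[\xi\ge T+1/T]\ge\frac1{4T}\exp\Big(-\beta\Big(\beta+\frac1T\Big)+\frac{\beta^2}2-\frac{\beta^4}{12T^4}\Big)\ge T^{-2}e^{-T^2/2}.$$

The set of all such unit vectors $v$ contains a $1/(T\sqrt k)$-net with at most $(3T\sqrt k)^k\le e^{k^2}$ points. Draw $\lceil2k^2T^2e^{T^2/2}\rceil$ independent sign vectors. With probability at least $1-e^{-k^2}$, every net point has inner product at least $T+1/T$ with one of them. This implies (3), because $\|\sigma\|_2=\sqrt k$.

Adjoin the all-ones vector. Then replace each vector by its $k$ coordinatewise products with the rows of $H$. The new list contains the old one, satisfies (1) and (2), and has the stated length. $\square$

The next lemma uses the method of Grigoriev [8] and Schoenebeck [19], applied to the Hadamard code as in Tulsiani [21]. We give the proof because the dependence on $k$ matters.

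**5.2 Lemma.** *Let $r\ge1$ and $m=10^4k^7r$. There are signs $b_{uj}$ and indices $i(u,j)\in\{1,\dots,m\}$, for $1\le u\le m$ and $j\in\mathbb F_2^a$, such that the vectors $y_u(z):=(b_{uj}z_{i(u,j)})_j$ have the following properties.*

(1) *For all $z\in[-1,1]^m$, $\ \frac1m\sum_u\|\hat y_u(z)\|_\infty\le\eta:=\sqrt{2\ln(16k)/k}$.*

(2) *Some $L_0\in\mathcal L_{kr}$, acting on functions of $z\in\{-1,1\}^m$, satisfies $L_0(1_{\mathcal C}(y_u))=1$ for every $u$.*

*Proof.* Choose all signs and indices uniformly and independently. For fixed $z\in\{-1,1\}^m$ the $y_u(z)$ are independent uniform sign vectors, and
$$\mathbb E\exp(k\eta\|\hat y_u\|_\infty)\le2k\,e^{k\eta^2/2}.$$
So the inequality in (1) fails at $z$ with probability at most $(2ke^{-k\eta^2/2})^m=8^{-m}$. By a union bound and convexity, (1) holds with probability at least $3/4$.

Put $d=2kr$. For a set $U$ of $p\le2d$ values of $u$, list the $kp$ pairs $(u,j)$ with $u\in U$. Call a pair a *repeat* if its index $i(u,j)$ has appeared earlier in the list. Given the earlier indices, each pair is a repeat with probability at most $kp/m$. With $h=\lceil3p/2\rceil$, the probability that some $U$ of size $p$ has at least $h$ repeats is at most
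$$\binom mp\binom{kp}{h}\Big(\frac{kp}m\Big)^h\le\Big(\frac{em}p\Big)^p\Big(\frac{ek^2p}m\Big)^{3p/2}=\Big(e^{5/2}k^3\sqrt{p/m}\Big)^p\le4^{-p}.$$
These bounds sum to at most $1/3$. We may therefore fix a choice for which (1) holds and every non-empty $U$ with $|U|\le2d$ has fewer than $3|U|/2$ repeats.

The tuples $\alpha=(A_1,\dots,A_m)$ with $A_u\in\mathcal C^\perp$ form a group under componentwise symmetric difference, written additively. Let $|\alpha|$ be the number of non-empty $A_u$. Write $z^B=\prod_{i\in B}z_i$. On the hypercube,
$$\prod_u\prod_{j\in A_u}y_u(z)_j=b^\alpha z^{\partial\alpha}$$
for a sign $b^\alpha$ and a set $\partial\alpha$, and both depend homomorphically on $\alpha$. We claim that
$$|\alpha|\le2d\ \Longrightarrow\ |\partial\alpha|\ge|\alpha|.\tag{5}$$
Indeed, the product involves at least $4|\alpha|$ pairs $(u,j)$. The number of these which share their index with another is at most twice the number of repeats, hence at most $3|\alpha|$. Each remaining pair contributes its index to $\partial\alpha$.

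Call $\alpha$ *short* if $|\alpha|\le d$. By (5), $\partial$ is injective on short tuples. For $|B|\le d$, define $L_0(z^B)=b^\alpha$ if $B=\partial\alpha$ with $\alpha$ short, and $L_0(z^B)=0$ otherwise. In particular $L_0(1)=1$.

For sets of size $\le kr$, write $B\sim B'$ if $L_0(z^Bz^{B'})\ne0$. Suppose $B\triangle B'=\partial\alpha$ and $B'\triangle B''=\partial\alpha'$ with $\alpha,\alpha'$ short. Then $\partial(\alpha+\alpha')=B\triangle B''$ has size at most $d$, so $\alpha+\alpha'$ is short by (5). Thus $\sim$ is an equivalence relation, and within a class
$$L_0(z^Bz^{B''})=L_0(z^Bz^{B'})\,L_0(z^{B'}z^{B''}).$$
The matrix $(L_0(z^Bz^{B'}))$ is therefore block diagonal, with blocks $\varepsilon\varepsilon^t$ for sign vectors $\varepsilon$. Hence $L_0\in\mathcal L_{kr}$.

Finally, $1_{\mathcal C}(y_u)$ is the average of $\prod_{j\in A}y_u(z)_j$ over $A\in\mathcal C^\perp$. By construction $L_0$ takes the value $1$ on each of these products. $\square$

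Let $\Omega=\{1,\dots,m\}\times\Gamma$. Give $\mathbb R^\Omega$ the inner product $\langle f,g\rangle=|\Omega|^{-1}\sum_\omega f_\omega g_\omega$ and the associated norm. Define $J:\mathbb R^m\to\mathbb R^\Omega$ by
$$(Jz)_{u,\sigma}=\sigma^t\hat y_u(z),$$
and let $\Pi$ be the orthogonal projection onto the image of $J$. Put $\tau=4NT^4$ and
$$q(f):=\|\Pi f\|^2-\tau\|f-\Pi f\|^2.$$

**5.3 Lemma.** *If $f\in[-1,1]^\Omega$, then $q(f)\le T^{-2}+7T^{-4}$.*

*Proof.* Write $\Pi f=Jz$, $v_u=\hat y_u(z)$ and $h_u=\max_{\sigma\in\Gamma}|\sigma^tv_u|$. By Lemma 5.1 (1), $\|v_u\|_2\le h_u$ and
$$q(f)\le\frac1m\sum_u\Big(\|v_u\|_2^2-4T^4\max\{h_u-1,0\}^2\Big).$$
We distinguish three kinds of terms.

If $h_u\ge1+T^{-2}$, then $h_u-1\ge h_u/(2T^2)$, so the term is $\le0$.

Suppose $h_u<1+T^{-2}$ and $\|v_u\|_\infty\le T^{-3}$. Either $\|v_u\|_2\le1/T$, or Lemma 5.1 (3) applies and gives $\|v_u\|_2\le h_u/T$. In both cases the term is at most $T^{-2}+3T^{-4}$.

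Suppose finally that $h_u<1+T^{-2}$ and $\|v_u\|_\infty>T^{-3}$. The term is at most $4$. By Lemma 5.1 (2), the entries of $y_u(z)=Hv_u$ lie in $[-2,2]$. So $y_u(z)=y_u(z')$, where $z'$ is obtained by truncating the entries of $z$ to $[-2,2]$. By Lemma 5.2 (1) applied to $z'/2$, the proportion of such $u$ is at most $2\eta T^3\le T^{-4}$.

Adding the three contributions gives the result. $\square$

**5.4 Theorem.** *For all sufficiently large $T$ and every $r\ge1$, there is a non-diagonal form $Q$ in at most $rT^{240}e^{T^2}$ variables, with all entries $\le0$, such that*
$$\kappa(Q)\le T^{72}e^{T^2/2},\qquad K_r(Q)\ge T^2-8.$$

*Proof.* By Lemma 5.1 (1), $\|Jz\|^2=\frac1{mk}\sum_{u,j}z_{i(u,j)}^2$. This is a diagonal form in $z$, so the images under $J$ of the coordinate vectors are pairwise orthogonal. Normalize the non-zero ones to obtain an orthonormal basis $(\phi_i)$ of the image of $J$. Then
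$$q(f)=(1+\tau)\sum_i\langle\phi_i,f\rangle^2-\tau\|f\|^2.$$
With absolute values taken entrywise, define
$$\bar q(f):=(1+\tau)\sum_i\langle|\phi_i|,f\rangle^2+\tau\|f\|^2.$$
Each point of $\Omega$ lies in the support of at most $k$ of the $\phi_i$. By the Cauchy–Schwarz inequality, $0\le\bar q(f)\le3k\tau\|f\|^2$. Moreover, each entry of the matrix of $\bar q$ is at least the absolute value of the corresponding entry of the matrix of $q$.

Let $c=\lceil3k\tau T^4\rceil$. Introduce variables $x_{\omega,l}$ and $x'_{\omega,l}$ for $\omega\in\Omega$ and $1\le l\le c$. Put $f_\omega=\frac1c\sum_lx_{\omega,l}$ and $f'_\omega=\frac1c\sum_lx'_{\omega,l}$, and define
$$Q(x,x'):=q\Big(\frac{f-f'}2\Big)-\bar q\Big(\frac{f+f'}2\Big).$$
All entries of $Q$ are $\le0$. The number of variables is $2mNc\le rT^{240}e^{T^2}$. By Lemma 5.3,
$$Q^*\le T^{-2}+7T^{-4}.\tag{6}$$

For all real $x,x'$ we have $Q(x,x')\ge-\frac32k\tau(\|f\|^2+\|f'\|^2)$. The form $\|f\|^2$ is bounded above by the average of the $x_{\omega,l}^2$, and its mean on the hypercube is $1/c$. The same holds for $f'$. Consequently
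$$Q_+\ge-3k\tau,\qquad-T^{-4}\le\operatorname{tr}(Q)\le0.\tag{7}$$

We now show that $Q^{(r)}\ge1$. For $\omega=(u,\sigma)$ and $z\in\{-1,1\}^m$, let $g_\omega(z)=(Jz)_\omega$ if $y_u(z)\in\mathcal C$, and let $g_\omega(z)=1$ otherwise. This function takes values $\pm1$ and depends on at most $k$ variables. Substitute $x_{\omega,l}=g_\omega(z)$ and $x'_{\omega,l}=-g_\omega(z)$, and then apply $L_0$. Degrees are multiplied by at most $k$, so this defines a functional $L\in\mathcal L_r$.

Under the substitution $Q$ becomes $q(g)$. Since $\|g\|=1$ and $\Pi Jz=Jz$,
$$q(g)=1-(1+\tau)\|g-Jz\|^2+(1+\tau)\|\Pi(g-Jz)\|^2.$$
The last term is a sum of squares of functions of degree $\le k$, so $L_0$ is non-negative on it.

For the middle term, note that $(g_\omega-(Jz)_\omega)^2$ vanishes when $y_u\in\mathcal C$. So for a large constant $\gamma$, the function
$$\gamma\,(1-1_{\mathcal C}(y_u))-(g_\omega-(Jz)_\omega)^2$$
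is non-negative. It depends on at most $k$ variables, hence is the square of a function of degree $\le k$. By Lemma 5.2 (2), $L_0((g_\omega-(Jz)_\omega)^2)\le0$. It follows that $L(Q)\ge1$.

Thus $Q^+\ge Q^{(r)}\ge1>Q^*$, and in particular $Q$ is not diagonal. By (6) and (7),
$$K_r(Q)\ge\frac1{T^{-2}+8T^{-4}}\ge T^2-8,\qquad\kappa(Q)\le3k\tau\le T^{72}e^{T^2/2}.\qquad\square$$

*Proof of Theorem 1.1 (2).* If $\ell$ is below an absolute constant, take $Q(x)=-x_1x_2$, for which $\kappa(Q)=K_r(Q)=1$, and enlarge $C$. Otherwise apply Theorem 5.4 with $T^2=\ell-120\ln\ell$. Then
$$rT^{240}e^{T^2}\le re^\ell\le n,\qquad T^{72}e^{T^2/2}\le e^{\ell/2}\le\kappa.$$
Add unused variables to make exactly $n$. This does not affect the estimates, and $K_r(Q)\ge\ell-120\ln\ell-8$. $\square$

## 6. Sums of squares and running time

In this section $C_0$ denotes the constant of Theorem 1.1, and we use that theorem without restriction on the skewness.

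*Proof of Corollary 1.2.* Every non-negative function on the hypercube is a square, so $d(n,\lambda)\le n$.

For the upper bound put $r=\lceil(n+1)e^{-\lambda}\lambda^{2C_0}\rceil$. We may assume that $r<n$ and that $f$ is not constant. Let $-Q$ be the homogenization of $f$, a form in $x_0,\dots,x_n$. Then $\operatorname{tr}(Q)=-1$ and $Q^*\le0$. Theorem 1.1 (1) gives
$$Q^{(r)}+1\le K_r(Q)\le\lambda-2C_0\ln\lambda+C_0\ln(\lambda+2)\le\lambda.$$
So $\lambda-Q$ is a sum of squares of functions of degree $\le r$. Setting $x_0=1$ gives the required representation of $f+\lambda$.

For the lower bound put $r=d(n,\lambda)$ and $\ell=\ln(n/r)$, and take $Q$ from Theorem 1.1 (2). The function $f=(Q^*-Q)/(Q^*-\operatorname{tr}(Q))$ is non-negative with mean $1$. Since $f+\lambda$ is a sum of squares of functions of degree $\le r$, we have $K_r(Q)\le\lambda+1$. Hence $\ell-C_0\ln(\ell+2)\le\lambda+1$. This implies $\ell\le\lambda+C\ln\lambda$ for an absolute constant $C$. $\square$

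*Proof of Corollary 1.3.* Let $\ell=\ln(n/r)$ and $r'=\lceil r/(C_1(\ell+1))\rceil$, where $C_1$ is a large constant. The matrix in the program for $Q^{(r')}$ has order at most
$$(en/r')^{r'}\le en\cdot\exp\big(r(2+\ln C_1)/C_1\big).$$
In the coordinates $L(x^B)$, $B\ne\emptyset$, the feasible set is bounded by $1$. It contains a ball about the origin whose radius is inverse polynomial in this order. So the ellipsoid method computes an upper estimate of $Q^{(r')}$, with additive error at most $\max_{i\ne j}|Q_{ij}|$, in time polynomial in the order and the input length. For $C_1$ large this is within the stated time.

The additive error is at most $Q^*-\operatorname{tr}(Q)$ by [15, Lemma 2.5]. Since $\ln(n/r')\le\ell+\ln(C_1(\ell+1))$, Theorem 1.1 (1) completes the proof. $\square$

## 7. Conclusion

For degree two polynomials on the hypercube, the worst-case accuracy of Lasserre's $r$-th bound, measured from the mean, is governed by $n/r$ and the square of the skewness. The smaller of the two determines the leading term. The examples have skewness at most $\sqrt{n/r}$, and Theorem 3.2 shows that, up to logarithmic factors, no less will do. They thus lie in the intermediate range of skewness which is left open in [15].

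We have not tried to optimize the coefficient of the second-order term. When $n/r$ or $\kappa$ is bounded, Theorem 1.1 determines the error factor only up to a constant. The lower bounds concern the hierarchy and not arbitrary algorithms, which leaves the following question.

**7.1 Question.** Assume the exponential time hypothesis and fix $\epsilon\in(0,1)$. Is $(1-\epsilon+o(1))\ln n$ the best factor to which $Q^*-\operatorname{tr}(Q)$ can be approximated in time $2^{n^\epsilon}$?
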